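# Probability Estimation when Relevance Depends on the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent must estimate the probability of an event given $n$ attributes, each with $q$ values. In every context at most $s$ attributes are relevant, but they vary with the context and the agent is not told which they are. We ask how much data this takes when the distribution of contexts is arbitrary.

If the irrelevant attributes can all be ignored together, the answer is $(1+\sqrt{q-1})^{2s}$, up to logarithmic factors and a polynomial in $s$. If they are irrelevant only one at a time, the exponent of $q$ essentially doubles: it lies between $2s-4$ and $2s-1$. Irrelevance of $r\le s$ attributes at a time gives the exponent $2s-\Theta(r)$. We also determine, for every distribution, the cost of an estimate at one specified context in the first model.

## 1 INTRODUCTION

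This paper is about the amount of experience an agent needs before it can safely disregard most of what it knows. Consider an agent that decides each morning whether to service a pump, and so needs the probability that the pump will fail that day. It sees hundreds of readings, and no two mornings are alike. On a given morning only a few readings matter. When the pump runs under load these may be temperature and vibration; when it is idle, humidity and the age of a seal. Nearly every reading matters on some morning, so none can be discarded permanently.

Grove and Koller [1991] proposed that such an agent test whether an attribute affects the probability in the present context, pool its data if the attribute does not, and repeat. They showed that a single step of this kind is asymptotically as good as knowing the answer to the test. Their limit supplies unbounded data in each of the contexts being compared. The difficulty that motivates pooling, however, is that most contexts have never been seen. This leaves open how many observations are needed when only $s$ of the $n$ attributes matter in each context.

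If one known set of $s$ attributes sufficed everywhere, the agent would fill in a table with $q^s$ entries. We find what replaces this number. Logarithmic factors and the dependence on accuracy are omitted below.

| Irrelevant attributes may be changed | Accuracy is required | Observations needed | Up to a factor |
|---|---|---|---|
| all together | on average | $(1+\sqrt{q-1})^{2s}$ | $s^{O(1)}$ |
| one at a time | on average | between $q^{2s-4}$ and $q^{2s-1}$ | $s^{O(s)}$ |
| $r\le s$ at a time | on average | $q^{2s-\Theta(r)}$ | $s^{O(s)}$ |
| all together | at a given context $I$ | $1/\mu$ | $O(s)$ |

Here $\mu$ is the smallest probability of matching $I$ on a set of $2s$ attributes.

The first line says that context dependence turns a $q$-valued attribute into one with $q+2\sqrt{q-1}$ values. For binary attributes this squares the size of the table, while for many-valued attributes it costs little. The second line says that the weaker kind of irrelevance, which is what a single-attribute test examines, nearly squares the table even when $q$ is large. In all cases the dependence on $n$ is at most polylogarithmic.

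Section 2 gives the model. Section 3 states and proves the results. Section 4 treats approximate irrelevance, continuous attributes and computation, and Section 5 discusses earlier work.

## 2 THE UNDERLYING MODEL

### 2.1 CONTEXTS AND EVENTS

A *context* is a vector $x\in\{0,\ldots,q-1\}^n$, where $q\ge2$. The *distance* between two contexts is the number of attributes on which they differ.

An *event* assigns values to some of the attributes, and its *width* is the number it assigns. We identify an event with the set of contexts that agree with it. Two events *conflict* if they assign different values to some attribute. Otherwise they are *consistent*, and then they have a context in common. There are at most $(nq+1)^s$ events of width at most $s$.

The agent is interested in a further outcome $E$, whose probability in context $x$ is $p(x)$. An event is *homogeneous* if $p$ is constant on it.

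### 2.2 IRRELEVANCE

An attribute is *relevant at $x$* if changing its value, and nothing else, can change $p(x)$. More generally, a set $K$ of attributes is an *$r$-screen at $x$* if $p(y)=p(x)$ for every context $y$ that agrees with $x$ on $K$ and lies within distance $r$ of $x$. We allow $r=\infty$.

Let $\mathcal P_r(s)$ be the class of functions $p$, with values in $[0,1]$, that have an $r$-screen of size at most $s$ at every context. These classes shrink as $r$ grows. At the two ends:

- $p\in\mathcal P_1(s)$ means that at most $s$ attributes are relevant at each context.
- $p\in\mathcal P_\infty(s)$ means that each context lies in a homogeneous event of width at most $s$. These events may overlap, and need not be the leaves of a tree.

Only $r\le s$ needs to be considered, because $\mathcal P_s(s)=\mathcal P_\infty(s)$. To see this, let $p\in\mathcal P_s(s)$ and let $K$ be an $s$-screen at $x$. Suppose that some $y$ agrees with $x$ on $K$ and has $p(y)\ne p(x)$, and take the nearest such $y$. Every attribute on which $y$ differs from $x$ is relevant at $y$. Their distance is therefore at most $s$, a contradiction.

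### 2.3 DATA COLLECTION

Contexts are drawn from an unknown distribution $\nu$. The agent has $N$ independent observations $(X_t,Y_t)$, where $X_t\sim\nu$ and $Y_t\in\{0,1\}$ records whether $E$ occurred. An estimator, possibly randomized, produces a function $\hat p$. Its *risk* is
$$\mathbb E\sum_x\nu(x)\bigl(\hat p(x)-p(x)\bigr)^2 .$$
We write $R_N(\mathcal P)$ for the infimum over estimators of the largest risk over all $\nu$ and all $p\in\mathcal P$.

Throughout, $s\ge1$, $n\ge2s$, the letters $c$ and $C$ denote positive absolute constants, and
$$\kappa=(1+\sqrt{q-1})^2=q+2\sqrt{q-1}\le 2q .$$

## 3 THE ESTIMATION PROBLEM

We begin with the case in which the irrelevant attributes can be ignored together.

**Theorem 3.1:** *For all $q,s,n,N$,*
$$c\min\Bigl\{1,\frac{\kappa^s}{sN}\Bigr\}\ \le\ R_N(\mathcal P_\infty(s))\ \le\ \frac{Cs\,\kappa^s\log(nqN)}{N}.$$

For fixed $s$ this has order $q^s$, as if the relevant attributes never changed. The next theorem shows that checking the attributes a few at a time does not secure this.

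**Theorem 3.2:** *Let $s\ge2$, $1\le r\le s$ and $j=\max\{1,\lfloor r/2\rfloor\}$. Then*
$$c\min\Bigl\{1,\frac{q^{2s-3r-1}}{s^{3r}N}\Bigr\}\ \le\ R_N(\mathcal P_r(s))\ \le\ \frac{s^{Cs}\,q^{2s-j}\log^2(nqN)}{N}.$$

Since $\mathcal P_\infty(s)\subseteq\mathcal P_r(s)$, the exponent of $q$ is also at least $s$ for every $r$.

Finally, an agent facing a particular decision may want a guarantee at its own context $I$. For a set $J$ of attributes, let $I_J$ be the event that agrees with $I$ on $J$, and put
$$\mu=\min_{|J|\le2s}\nu(I_J).$$

**Theorem 3.3:** *Fix any $\nu$ and $I$ with $\mu>0$, and let $s\ge2$ and $0<\epsilon\le1/8$. To estimate $p(I)$ within $\epsilon$, with probability at least $0.9$ for every $p\in\mathcal P_\infty(s)$, at least $1/(70\mu\epsilon^2)$ observations are necessary and $Cs\log n/(\mu\epsilon^2)$ are sufficient. The estimator need not know $\nu$.*

Under the uniform distribution $1/\mu=q^{2s}$, whereas an agent that was told a screen at $I$ would need only $O(q^s/\epsilon^2)$ observations.

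### 3.1 TWO STATISTICAL TOOLS

Two standard arguments reduce Theorems 3.1 and 3.2 to combinatorics. The first is the method of specialists [Freund et al., 1997].

**Lemma 3.4:** *Let $\mathcal G$ be a finite set of pairs $(T,g)$, where $T$ is an event and $g$ is a function from contexts to $[0,1]$. There is an estimator such that, for all $\nu$ and $p$ and every pair in $\mathcal G$,*
$$\mathbb E\sum_{x\in T}\nu(x)(\hat p(x)-p(x))^2\le\sup_{x\in T}(g(x)-p(x))^2+\frac{2\ln|\mathcal G|}{N}.$$

**Proof:** Give each pair weight 1 and process the observations in order. Before observation $t$, let $\hat p_t(x)$ be the weighted mean of $g(x)$ over the pairs with $x\in T$, or 0 if there are none. Then multiply the weight of each pair with $X_t\in T$ by $e^{\Delta_t/2}$, where
$$\Delta_t=(\hat p_t(X_t)-Y_t)^2-(g(X_t)-Y_t)^2 .$$
The function $u\mapsto e^{-(u-Y_t)^2/2}$ is concave on $[0,1]$, so the total weight never increases. Hence every pair satisfies $\sum_{t:X_t\in T}\Delta_t\le2\ln|\mathcal G|$.

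Given the past, the expected contribution of observation $t$ to this sum is
$$\sum_{x\in T}\nu(x)\bigl[(\hat p_t(x)-p(x))^2-(g(x)-p(x))^2\bigr].$$
So it suffices to output $\hat p_t$ for a uniformly random $t\le N$. ∎

Until Section 4 we use this lemma only with $T$ equal to the whole space.

Say that a class *shatters* the contexts $x_1,\ldots,x_M$ if, for every $0<\gamma\le1/4$ and every choice of signs, it contains a $p$ with $p(x_i)=\frac12\pm\gamma$. We call these two values *high* and *low*. The Kullback–Leibler divergence between the corresponding coins is at most
$$\frac{4\gamma^2}{1/4-\gamma^2}\le22\gamma^2 .\tag{1}$$
The second tool is Assouad's argument (see [Tsybakov, 2009]).

**Lemma 3.5:** *If $\mathcal P$ shatters $M$ contexts, then $R_N(\mathcal P)\ge\min\{1,M/N\}/176$.*

**Proof:** Let $\nu$ be uniform on these contexts, let $\gamma^2=\min\{1,M/N\}/44$, and choose the signs uniformly at random. By (1), changing one sign changes the law of the data by divergence at most $22\gamma^2N/M\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Any guess of a given sign is therefore wrong with probability at least $1/4$. If we guess by comparing $\hat p(x_i)$ with $1/2$, a wrong guess implies a squared error of at least $\gamma^2$. The average risk is thus at least $\gamma^2/4$. ∎

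### 3.2 IGNORING ATTRIBUTES TOGETHER

A function in $\mathcal P_\infty(s)$ may need many more than $\kappa^s$ homogeneous events to cover all contexts. We will show that $O(\kappa^s)$ of them suffice to recognize the others. The constant $\kappa$ comes from the following inequality, a many-valued relative of one due to Tuza [1987].

**Lemma 3.6:** *Let $(A_i,B_i)$, $1\le i\le M$, be pairs of events of width at most $s$. Suppose that $A_i$ is consistent with $B_i$ for each $i$. Suppose also that, whenever $i\ne k$, either $A_i$ conflicts with $B_k$ or $A_k$ conflicts with $B_i$. Then $M\le\kappa^s$.*

**Proof:** Give each attribute an independent random mark. The mark is each of the $q$ values with probability $1/\kappa$, and each of two new symbols, *left* and *right*, with probability $1/\sqrt\kappa-1/\kappa$. These probabilities sum to 1 because $\kappa=q-2+2\sqrt\kappa$.

Say that pair $i$ is *selected* if every attribute of $A_i$ is marked with its value in $A_i$ or with *left*, and every attribute of $B_i$ is marked with its value in $B_i$ or with *right*. An attribute belonging to just one of the two events meets its requirement with probability $\kappa^{-1/2}$. An attribute belonging to both has the same value in both, and meets its requirements with probability $\kappa^{-1}$. So pair $i$ is selected with probability at least $\kappa^{-s}$.

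No two pairs can be selected together. If $A_i$ and $B_k$ assign values $a\ne b$ to an attribute, its mark would have to lie in both $\{a,\textit{left}\}$ and $\{b,\textit{right}\}$. Therefore $M\kappa^{-s}\le1$. ∎

We prove the next lemma in an approximate form, which Section 4 will also use.

**Lemma 3.7:** *For each integer $m\ge1$ there is a set $\mathcal G$ of functions into $[0,1]$, with*
$$\ln|\mathcal G|\le10\kappa^s\ln\bigl(1+(m+1)(nq+1)^s\bigr),$$
*that has the following property. If every context lies in an event of width at most $s$ on which $p$ varies by at most $1/m$, then some $g\in\mathcal G$ is within $3/m$ of $p$ everywhere.*

**Proof:** All events in this proof have width at most $s$. Call $B$ *good* if $p$ varies by at most $1/m$ on it, and give it the label $\ell(B)=\lceil m\inf_Bp\rceil\in\{0,\ldots,m\}$. Then $|p-\ell(B)/m|\le1/m$ on $B$. Consistent good events share a context, so their labels differ by at most 1.

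Given a list of labelled events and an event $T$, let $L(T)$ be the set of labels of the listed events that are consistent with $T$. Call $T$ *plausible* if no two members of $L(T)$ differ by more than 2.

Start with the empty list. While there are a plausible event $T$ and a good event $B$, consistent with $T$, such that $\ell(B)\notin L(T)$, append $B$ with its label. No event is appended twice, so the process stops.

*The list is short.* Let $T_i$ and $B_i$ be the events used at step $i$, and let $L_i$ be the set $L(T_i)$ just before that step. Thus $|L_i|\le3$ and $\ell(B_i)\notin L_i$. Colour each label red independently with probability $1/4$. Keep step $i$ if $\ell(B_i)$ is red and no member of $L_i$ is red. Each step is kept with probability at least $\frac14(\frac34)^3>\frac1{10}$.

If steps $k<i$ are both kept, then $\ell(B_k)\notin L_i$, so $B_k$ conflicts with $T_i$. Lemma 3.6 applies to the kept pairs $(T_i,B_i)$, and there are at most $\kappa^s$ of them. Taking expectations, the list has length at most $10\kappa^s$.

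*The list determines $p$ approximately.* Given $x$, take the first plausible event $T$ containing $x$, in some fixed order, and set $g(x)=\min L(T)/m$. To check this rule, let $B$ be a good event containing $x$. Every member of $L(B)$ is within 1 of $\ell(B)$, so $B$ is plausible and $T$ exists. The events $T$ and $B$ are consistent and the process has stopped, so $\ell(B)\in L(T)$. Hence $g(x)$ is within $2/m$ of $\ell(B)/m$, and within $3/m$ of $p(x)$.

The rule uses nothing but the list. Let $\mathcal G$ consist of the functions it defines from all labelled lists of length at most $10\kappa^s$, with value 0 wherever the rule is undefined. Counting the lists gives the bound. ∎

The matching construction is a race between two counters, in which ties may be decided arbitrarily.

**Lemma 3.8:** *$\mathcal P_\infty(s)$ shatters at least $\kappa^s/(6s)$ contexts.*

**Proof:** Put
$$W=\sum_{k=0}^{s-1}\binom{s-1}{k}^2(q-1)^k .$$
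The Cauchy–Schwarz inequality and the binomial theorem give $W\ge\kappa^{s-1}/s$. We will shatter $\max\{1,q-2\}\,W$ contexts, which suffices because $\kappa\le2q\le6\max\{1,q-2\}$.

Suppose that $q=2$, and count the ones among the first $2s-2$ attributes. Let $p$ be high if there are at least $s$, and low if there are at most $s-2$. On the $\binom{2s-2}{s-1}=W$ remaining patterns choose high or low freely. At a high context, $s$ of these ones form an $\infty$-screen; if there are only $s-1$, take them all. At a low context the zeros serve in the same way.

Now suppose that $q\ge3$. Among the first $t$ attributes of $x$, let $a_t(x)$ count those different from 0, and let $b_t(x)$ count those different from 1. Let $\tau$ be the first time that either counter reaches $s$. Since $a_t+b_t\ge t$, we have $\tau\le2s-1$. Let $p(x)$ be high if only $a_\tau$ equals $s$, and low if only $b_\tau$ does. If both do, choose high or low freely as a function of $(x_1,\ldots,x_\tau)$.

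Let $x$ be high. We claim that $K=\{t\le\tau:x_t\ne0\}$, which has size $s$ and contains $\tau$, is an $\infty$-screen. Let $y$ agree with $x$ on $K$. If $y$ has the same first $\tau$ values, it is high. Otherwise some zeros before position $\tau$ have been replaced by nonzero values, and therefore
$$a_{\tau-1}(y)\ge a_{\tau-1}(x)+1=s,\qquad b_{\tau-1}(y)\le b_{\tau-1}(x)\le s-1 .$$
The first counter wins outright, and again $y$ is high. Low contexts are handled by exchanging 0 and 1. So $p\in\mathcal P_\infty(s)$ however the ties are decided.

A tied prefix is a word with counts $(s-1,s-1)$, followed by one of the $q-2$ values other than 0 and 1. The number of such words is the coefficient of $(uv)^{s-1}$ in
$$\frac1{1-u-v-(q-2)uv}=\sum_{k\ge0}\frac{(q-1)^k(uv)^k}{(1-u)^{k+1}(1-v)^{k+1}},$$
which is $W$. Taking one context for each tied prefix gives the shattered set. ∎

**Proof of Theorem 3.1:** For the upper bound, apply Lemma 3.4 to the set given by Lemma 3.7 with $m=N$. The lower bound follows from Lemmas 3.5 and 3.8. ∎

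### 3.3 IGNORING A FEW ATTRIBUTES AT A TIME

We first show how much more information a function can carry when its screens only have to withstand small changes.

**Proof of the lower bound in Theorem 3.2:** Write $u$ for the first $s-1$ attributes and $z$ for the next $s$. Choose a maximal set $U$ of values of $u$ with pairwise distances greater than $r$. Choose a maximal set $Z$ of values of $z$ with pairwise distances greater than $2r$. In either space, a ball of radius $k$ has at most $(sq)^k$ points. By maximality,
$$|U|\,|Z|\ge\frac{q^{s-1}}{(sq)^r}\cdot\frac{q^s}{(sq)^{2r}}=\frac{q^{2s-3r-1}}{s^{3r}} .$$
Define
$$p(u,z)=\begin{cases}\text{high}&\text{if }u\notin U,\\ \text{low}&\text{if }u\in U,\ z\notin Z,\\ \text{high or low, chosen freely}&\text{if }u\in U,\ z\in Z.\end{cases}$$
Every context has an $r$-screen of size at most $s$:

- If $u\notin U$, take the attributes of $u$.
- If $u\in U$ and $z\notin Z$, at most one member of $Z$ lies within distance $r$ of $z$. Take the attributes of $u$ and, if that member exists, one attribute on which it differs from $z$.
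- If $(u,z)\in U\times Z$ is high, take the attributes of $z$. Changing between 1 and $r$ attributes of $u$ takes it out of $U$, so the value stays high.
- If $(u,z)\in U\times Z$ is low, take the attributes of $u$. Changing between 1 and $r$ attributes of $z$ takes it out of $Z$, so the value stays low.

Thus $\mathcal P_r(s)$ shatters $|U||Z|$ contexts, and Lemma 3.5 applies. ∎

The upper bound uses one substantial known result. The *sensitivity* of a Boolean function on $\{0,1\}^k$ is the largest number of relevant variables at any input. Its *block sensitivity* is the largest number of disjoint sets of variables, at any input, such that flipping any one of the sets changes the value. A function of sensitivity at most $s$ has block sensitivity at most $2s^4$ [Huang, 2019; Nisan and Szegedy, 1994].

Put $D=6s^5$. Call an event *sparse* if it has width at most $D$ and assigns at most $2s$ nonzero values.

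**Lemma 3.9:** *If $f,g\in\mathcal P_1(s)$ are distinct, there is a sparse event at every context of which they differ.*

**Proof:** We first show, following Nisan [1991], that each context $x$ lies in an event of width at most $2s^5$ on which $f$ is constant. Call a set of attributes a *block* if some context $y$ differs from $x$ on exactly that set and has $f(y)\ne f(x)$. We call $y$ a witness. Every attribute of a minimal block is relevant at its witness, so a minimal block has size at most $s$.

Take a maximal family of disjoint minimal blocks, fix a witness for each, and let $K$ be their union. By maximality, $K$ is an $\infty$-screen at $x$. Associate a bit with each attribute in $K$, choosing between its value in $x$ and its value in the witness for its block. Leave the other attributes as in $x$. The Boolean function that reports whether $f$ differs from $f(x)$ has sensitivity at most $s$, and its block sensitivity is at least the number of blocks. Hence $|K|\le2s^5$. The same argument applies to $g$.

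Now choose $x$ with $f(x)\ne g(x)$ and as few nonzero values as possible. Setting any one of these values to zero makes $f$ and $g$ agree, so that attribute is relevant at $x$ for $f$ or for $g$. Thus $x$ has at most $2s$ nonzero values. Fixing the values of $x$ on its screens for both $f$ and $g$ gives the required event. ∎

We now describe a function by its behaviour near a small random set of contexts. Recording screens as well as values is what saves the factor $q^j$.

**Proof of the upper bound in Theorem 3.2:** Let $\mathcal F$ consist of the members of $\mathcal P_r(s)$ whose values are multiples of $1/N$. Rounding preserves screens, so each $p\in\mathcal P_r(s)$ is within $1/N$ of a member of $\mathcal F$. By Lemma 3.4 it is enough to prove that
$$\ln|\mathcal F|\le s^{Cs}q^{2s-j}\log^2(nqN).\tag{2}$$

*Records.* The *record* of $f\in\mathcal F$ at a context $h$ consists of $f(h)$ and the family of inclusion-minimal $j$-screens at $h$ that have size at most $s$.

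This family has at most $j^s$ members. If $K$ is not a $j$-screen, some change of at most $j$ attributes outside $K$ alters $f(h)$, and every $j$-screen containing $K$ includes one of those attributes. Branching in this way from $K=\emptyset$, to depth at most $s$, reaches every member of the family as a leaf. The number $Q$ of possible records therefore satisfies
$$\ln Q\le\ln(N+1)+j^s\ln\bigl(1+(n+1)^s\bigr).$$

*Random contexts.* Draw $h$ by independently setting each attribute to 0 with probability $1-1/D$, and to a uniform nonzero value otherwise. Fix $f\in\mathcal F$, and fix an $r$-screen $K_f(y)$ of size at most $s$ at each context $y$.

Given a sparse event $A$, let $y$ be the result of overwriting $h$ with the values of $A$. Say that $h$ *serves* $A$ for $f$ if $h$ and $y$ differ on at most $j$ attributes, none of which is in $K_f(y)$. We claim that
$$\Pr(h\text{ serves }A\text{ for }f)\ge\tfrac14(Dq)^{-(2s-j)}.\tag{3}$$

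Condition on the values of $h$ outside the attributes of $A$. This fixes $y$. Let $k\le2s$ be the number of nonzero values in $A$. Among their attributes choose $\max\{0,k-2s+j\}$ that lie outside $K_f(y)$. This is possible because $j\le s$, and at most $j$ attributes are chosen. Now $h$ serves $A$ if it is zero on the chosen attributes and agrees with $A$ on the others. That prescribes at most $2s-j$ nonzero values and at most $D$ zeros. Since $(1-1/D)^D\ge1/4$, (3) follows.

Let $H$ be a list of
$$\bigl\lceil4(Dq)^{2s-j}\ln\bigl(2(nq+1)^D\bigr)\bigr\rceil$$
independent draws. Call $H$ *adequate* for $f$ if each sparse event is served for $f$ by some member of $H$. By (3) and a union bound, this has probability at least $1/2$ for each $f$. Fix an $H$ that is adequate for at least half of $\mathcal F$.

*Records identify the function.* Suppose that $H$ is adequate for $f$, and that $g\ne f$ in $\mathcal F$ has the same records on $H$. Take the event $A$ from Lemma 3.9, an $h\in H$ serving it, and the corresponding $y\in A$.

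There is a $j$-screen $K$ for $f$ at $h$, of size at most $s$, on which $h$ and $y$ agree:

- If $r\ge2$, take $K=K_f(y)$. A context that agrees with $h$ on $K$ and is within distance $j$ of $h$ is within distance $2j\le r$ of $y$. Its value is therefore $f(y)$, as is the value of $h$.
- If $r=1$, take the attributes relevant at $h$. If $h\ne y$, they differ on a single attribute. It is irrelevant at $y$, and hence at $h$.

The records agree, so $K$ is also a $j$-screen for $g$ at $h$. Therefore
$$f(y)=f(h)=g(h)=g(y),$$
contradicting $y\in A$.

It follows that $|\mathcal F|\le2Q^{|H|}$, which gives (2). ∎

### 3.4 A SPECIFIED CONTEXT

Here the estimator tests and then pools, using the same data for both purposes. Its tests add up to $s$ attributes at once to a candidate screen.

**Proof of Theorem 3.3:** For $|J|\le2s$, let $\hat p_J$ be the frequency of $E$ among the observations in $I_J$, or 0 if there are none. Accept a set $K$ with $|K|\le s$ if
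$$|\hat p_{K\cup K'}-\hat p_K|\le2\epsilon/3\quad\text{for all }K'\text{ with }|K'|\le s .$$
Output $\hat p_K$ for any accepted $K$, or 0 if none is accepted.

By Chernoff's bound, $I_J$ contains at least $N\mu/2$ observations except with probability $e^{-N\mu/8}$. Apply Hoeffding's inequality given this count, and take a union bound over $J$. Except with probability $3(n+1)^{2s}e^{-N\mu\epsilon^2/9}$, every $\hat p_J$ is within $\epsilon/3$ of $\Pr(E\mid I_J)$.

Suppose that this holds, and let $K^*$ be an $\infty$-screen at $I$ of size at most $s$. Then $\Pr(E\mid I_J)=p(I)$ whenever $K^*\subseteq J$ and $|J|\le 2s$, so $K^*$ is accepted. Any accepted $K$ satisfies
$$|\hat p_K-p(I)|\le|\hat p_K-\hat p_{K\cup K^*}|+|\hat p_{K\cup K^*}-p(I)|\le\epsilon .$$
This proves the upper bound.

For the lower bound, choose $J$ of size $2s$ with $\nu(I_J)=\mu$, and split it into halves $J_1$ and $J_2$. Choose $S^*\subseteq J$ with one element of $J_1$ and $s-1$ elements of $J_2$. Since $s\ge2$, it contains neither half. To each context associate the set
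$$S(x)=S^*\mathbin\triangle\{i\in J:x_i\ne I_i\}.$$
Whether $i\in S(x)$ depends only on $x_i$, and $S(x)=S^*$ exactly when $x\in I_J$.

Label $S\subseteq J$ high if $|S|>s$, or if $|S|=s$ and $|S\cap J_1|$ is even. Label it low otherwise. In particular $S^*$ is low. Form a second labelling by making $S^*$ high. In both labellings, supersets of high sets are high. Moreover:

- A set of size $s+1$ meets both halves, so deleting a suitable element leaves a high set of size $s$.
- A set of size $s-1$ can be extended from either half, so a suitable extension meets $J_1$ in an odd number of elements. If that extension is $S^*$, add instead an element of the same half that lies outside $S^*$. The result is a low set of size $s$.

So each high set contains a high set of size $s$, whose attributes form an $\infty$-screen. Each low set lies in a low set of size $s$, whose complement in $J$ forms an $\infty$-screen.

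Taking high and low to be $\frac12\pm2\epsilon$ gives two members of $\mathcal P_\infty(s)$. They differ by $4\epsilon$ on $I_J$ and agree elsewhere. By (1), the divergence between their laws for the data is at most $88N\mu\epsilon^2$. An estimator with the stated guarantee forces the total variation distance to be at least $0.8$. Pinsker's inequality gives $0.64\le44N\mu\epsilon^2$, and hence $N\ge1/(70\mu\epsilon^2)$. ∎

## 4 JUSTIFICATION AND EXTENSIONS

Our assumptions concern the mechanism $p$ and say nothing about which contexts occur. They are imposed at every context, including those of probability zero. Some such requirement is needed. If all contexts that occur were at distance at least 2 from one another, no single-attribute change could be observed, and irrelevance among the observed contexts would be vacuous.

The proofs adapt to several other situations.

- **Approximate irrelevance.** Suppose that each context lies in an event of width at most $s$ on which $p$ varies by at most $1/m$. Lemmas 3.4 and 3.7 give risk at most
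$$\frac9{m^2}+\frac{Cs\kappa^s\log(nqm)}N .\tag{4}$$
The first term does not grow with the number of attributes ignored.

- **Continuous attributes.** Let contexts range over $[0,1]^n$, and fix $s$ and $0<\beta\le1$. Suppose that each $x$ has a set $K$ of at most $s$ attributes with $|p(y)-p(x)|\le\max_{i\in K}|y_i-x_i|^\beta$ for all $y$. Cut each attribute into $q$ equal intervals. Each context then lies in an event of width at most $s$ on which $p$ varies by at most $2q^{-\beta}$. The proof of Lemma 3.7 does not require $p$ to be constant on the cells, so (4) applies with $m=\max\{1,\lfloor q^\beta/2\rfloor\}$. Balancing the two terms gives risk
$$O\Bigl(\bigl(\log(nN)/N\bigr)^{2\beta/(2\beta+s)}\Bigr)$$
for every $\nu$. Apart from the logarithm, this is the optimal rate for $s$ attributes known in advance [Stone, 1982].

- **Attributes of different sizes.** If attribute $i$ has $q_i$ values, mark it in Lemma 3.6 using $\kappa_i=(1+\sqrt{q_i-1})^2$. Replace the width restriction by $\prod_i\kappa_i\le V$, where the product is over the attributes of the event. The same proofs give at most $V$ pairs and a list of length at most $10V$.

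The estimator in Theorem 3.1 keeps a weight for every short list, which is expensive. The optimal exponent of $q$ can be had much more cheaply.

**Theorem 4.1:** *For $\mathcal P_\infty(s)$ there is an estimator with risk at most $Cs(2sq)^s\log(nqN)/N$. It reads the data once, and keeps and updates only $O((nq+1)^s\sqrt N)$ weights.*

**Proof:** First we count the homogeneous events of width at most $s$ that are minimal as assignments. If $T$ is not homogeneous, choose two contexts in it with different values of $p$, and a homogeneous event of width at most $s$ containing each. Any homogeneous extension of $T$ conflicts with one of these two events, at an attribute that $T$ does not assign. This leaves at most $2sq$ choices for its next attribute and value. Branching from the empty assignment shows that there are at most $(2sq)^s$ minimal events. Together they cover all contexts.

Apply Lemma 3.4 to all pairs $(T,g)$ in which $T$ has width at most $s$ and $g$ is constant, with a value in $[0,1]$ that is a multiple of $1/\lceil\sqrt N\rceil$. Each homogeneous $T$ contributes at most $(1+2\ln|\mathcal G|)/N$ to the risk. Summing over the minimal ones proves the theorem. ∎

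## 5 COMPARISON TO OTHER WORK

The problem, the single-attribute notion of relevance, and the use of one database for both testing and estimation come from [Grove and Koller, 1991]. Their theorems concern one pooling step as the data grows. Ours hold at every sample size and allow the whole relevance structure to be unknown.

Context-specific independence was developed for Bayesian networks in [Boutilier et al., 1996], and tree-structured tables are learned in [Friedman and Goldszmidt, 1996]. A tree of depth $s$ belongs to $\mathcal P_\infty(s)$, but the general conversion in the other direction gives depth $s^2$ (see [Buhrman and de Wolf, 2002]). Counting trees therefore yields a bound of order $q^{s^2}$. The familiar branching argument used in Theorem 4.1 yields $(2sq)^s$. Theorem 3.1 identifies the exact base of the exponential for every $q$.

For Boolean functions, our two extreme classes are those of bounded *certificate complexity* and bounded *sensitivity*. Gopalan et al. [2016a] showed that a function of sensitivity $s$ is determined by its values on a ball of radius $2s$. We use their observation at the end of Lemma 3.9. It gives the distribution-free bound of order $n^{2s}$ noted in [Bhattamishra et al., 2023], or $(nq)^{2s}$ for many-valued attributes. Huang's theorem removes the polynomial dependence on $n$ by way of shallow trees, at the price of a bound $q^{s^{O(1)}}\log n$. The lower bounds in [Gopalan et al., 2016a] come from tables and addressing functions, whose many-valued versions have exponent $s$. Theorem 3.2 places the exponent within 4 of $2s$. Its construction is in the spirit of [Rubinstein, 1995], where well-separated patterns also keep sensitivity low. Learning under the uniform distribution is studied in [Gopalan et al., 2016b].

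Lemma 3.6 belongs to the family of set-pair inequalities begun by Bollobás [1965], and its proof by disjoint random events follows Tuza [1987]. The idea of using such an inequality to describe a large family by a few members appears in the count of maximal intersecting families by Balogh et al. [2015]. We have not found the many-valued constant, the matching race construction, or the application to real-valued probabilities in earlier work.

In nonparametric regression, sharp rates are known when one unknown set of variables is relevant everywhere, and for sums of such functions [Yang and Tokdar, 2015]. The comparison of $K$ with $K\cup K'$ in Theorem 3.3 follows the selection principle of Goldenshluger and Lepski [2008]. The contribution of that theorem is that the resulting bound is tight, up to $O(s\log n)$, for every distribution and context.

## 6 CONCLUSION

We have measured the data an agent needs when it must discover, context by context, what to ignore. If the irrelevant attributes can be ignored together, the effective size of its table is $(1+\sqrt{q-1})^{2s}$. If they can be ignored only singly, the effective size is close to $q^{2s}$. A guarantee at a specified context depends on events of width $2s$ even under the stronger assumption.

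Some gaps remain. For $r=1$ the bounds in Theorem 3.2 differ by $q^3s^{O(s)}$ and logarithms, so they are close only when $q$ is large compared with $s$. For general $r$ we have not found the constant in $2s-\Theta(r)$. We also do not know whether the base $\kappa$ can be attained by an estimator as economical as the one in Theorem 4.1.

## References

J. Balogh, S. Das, M. Delcourt, H. Liu and M. Sharifzadeh (2015). Intersecting families of discrete structures are typically trivial. *J. Combin. Theory Ser. A* 132.

S. Bhattamishra, A. Patel, V. Kanade and P. Blunsom (2023). Simplicity bias in transformers and their ability to learn sparse Boolean functions. *Proc. ACL*. arXiv:2211.12316.

B. Bollobás (1965). On generalized graphs. *Acta Math. Acad. Sci. Hungar.* 16.

C. Boutilier, N. Friedman, M. Goldszmidt and D. Koller (1996). Context-specific independence in Bayesian networks. *Proc. UAI*.

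H. Buhrman and R. de Wolf (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.* 288.

Y. Freund, R. Schapire, Y. Singer and M. Warmuth (1997). Using and combining predictors that specialize. *Proc. STOC*.

N. Friedman and M. Goldszmidt (1996). Learning Bayesian networks with local structure. *Proc. UAI*.

A. Goldenshluger and O. Lepski (2008). Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14.

P. Gopalan, N. Nisan, R. Servedio, K. Talwar and A. Wigderson (2016a). Smooth Boolean functions are easy: efficient algorithms for low-sensitivity functions. *Proc. ITCS*. arXiv:1508.02420.

P. Gopalan, R. Servedio, A. Tal and A. Wigderson (2016b). Degree and sensitivity: tails of two distributions. arXiv:1604.07432.

A. Grove and D. Koller (1991). Probability estimation in face of irrelevant information. *Proc. UAI*.

H. Huang (2019). Induced subgraphs of hypercubes and a proof of the Sensitivity Conjecture. *Ann. of Math.* 190.

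N. Nisan (1991). CREW PRAMs and decision trees. *SIAM J. Comput.* 20.

N. Nisan and M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

D. Rubinstein (1995). Sensitivity vs. block sensitivity of Boolean functions. *Combinatorica* 15.

C. Stone (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

Z. Tuza (1987). Inequalities for two set systems with prescribed intersections. *Graphs Combin.* 3.

Y. Yang and S. Tokdar (2015). Minimax-optimal nonparametric regression in high dimensions. *Ann. Statist.* 43.
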